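# Sharp sample complexity of local nonlinear least squares and applications to tensor recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trunschke proved that the variation function of a ball of radius $r$ in a $D$-dimensional manifold of reach $R$ converges to that of the tangent space as $r\to0$. The known quantitative form of this result calls for at least order $D+(r/R)^2N$ samples, where $N$ is the ambient dimension. We show that $O(D^2\log\log N)$ samples make least squares uniformly stable on balls whose radius is a fixed fraction of the reach, and that both factors are necessary. If the model class has a holomorphic chart of radius $R$, the ambient dimension disappears. For $r/R=D^{-\alpha}$ the worst-case sample complexity then has the exact order $D^{2-2\alpha}$ when $0<\alpha<1/2$, and $D\log D$ when $\alpha\ge1/2$. For tensor trains this replaces a radius that is exponentially small in the order by one that is polynomially small.

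**AMS subject classifications.** 15A69 · 41A30 · 62J02 · 65Y20

## 1 Introduction

A least squares fit to point values is reliable when the samples separate the elements of the model class stably. For low-rank tensors this cannot be achieved globally with few samples, because the class contains functions that are concentrated near single points. It is therefore natural to restrict the fit to a neighbourhood of a reference point. This paper determines how the required number of samples depends on the size of that neighbourhood.

**Setting.** Let $\rho$ be a probability measure on $Y$ and let $\|\cdot\|$ be the norm of $L^2(Y,\rho)$. Let $\mathcal V\subseteq L^2(Y,\rho)$ be an $N$-dimensional real space of everywhere defined functions. A *weight function* is a function $w>0$ with $\int w^{-1}\,d\rho=1$. We draw $y^1,\dots,y^n$ independently from $w^{-1}\rho$ and put
$$\|f\|_y^2:=\frac1n\sum_{i=1}^n w(y^i)|f(y^i)|^2 .$$
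For $A\subseteq\mathcal V$ and $\delta\in(0,1)$, the restricted isometry property $\mathrm{RIP}_A(\delta)$ is the event
$$(1-\delta)\|f\|^2\le\|f\|_y^2\le(1+\delta)\|f\|^2\qquad\text{for all }f\in A .$$
Its left half, the *lower* restricted isometry property, is denoted by $\mathrm{LRIP}_A(\delta)$. Only this half enters the error bound for least squares (Proposition 2.1).

The general sample complexity bounds of [1, 8] grow at least linearly in $\sup w\mathfrak K_A\ge\int\mathfrak K_A\,d\rho$, where
$$\mathfrak K_A(y):=\sup_{f\in A\setminus\{0\}}\frac{|f(y)|^2}{\|f\|^2}$$
is the *variation function*. For a linear space its integral equals the dimension.

Let $\mathcal M\subseteq\mathcal V$ be, near $v$, a $D$-dimensional manifold of reach $R$ with tangent space $T$ at $v$, and let $\mathcal N=\mathcal M\cap B(v,r)$. The main theorem of Trunschke [20, Section 3] states that $\mathfrak K_{\mathcal N-v}\to\mathfrak K_T$ as $r\to0$. The best quantitative version that we know of is [21, Theorem 14]:
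$$\mathfrak K_{\mathcal N-v}\le\Big(\sqrt{\mathfrak K_T}+\frac r{2R}\sqrt{\mathfrak K_{T^\perp}}\Big)^2. \tag{1}$$
The integral of the right-hand side has order $D+(r/R)^2N$. Thus (1) reproduces the behaviour of the tangent space only for $r\lesssim R\sqrt{D/N}$. For tensors of order $M$ we have $N=d^M$, and this radius is exponentially small.

We prove the following bounds, stated here for fixed $\delta$, fixed failure probability and explicit weight functions.

| Assumption | Radius | Property | Order of $n$ |
|---|---|---|---|
| reach $R$ | $r/R\le c$ | LRIP | $D^2\log\big(2+\frac{\log N}{\log(R/r)}\big)$ |
| holomorphic chart of radius $R$ | $r/R\le cD^{-1/2}$ | RIP | $D\log D$ |
| holomorphic chart of radius $R$ | $D^{-1/2+\varepsilon}\le r/R\le c$, with $\varepsilon>0$ fixed | LRIP | $(r/R)^2D^2$ |

The first line uses only the hypothesis of [20]. For large $N$ it cannot be improved by any choice of sample points. The other two lines apply to tensor trains and cannot be improved by any choice of weight function.

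All three upper bounds hold for $\mathcal N-\mathcal N$ and not only for $\mathcal N-v$. Hence $v$ may be an initial guess, and the sampling density does not depend on the unknown best approximation.

**Structure.** Section 2 reduces stability to a truncated empirical norm. Section 3 treats manifolds of positive reach, and Section 4 treats analytic classes and tensor trains. Section 5 discusses related work and limitations. The longer proofs are in the appendices.

**Notation.** Balls are closed, $[d]=\{1,\dots,d\}$, and $\eta:=r/R$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. On operators, $\|\cdot\|$ is the operator norm. A subscript $\mathbb C$ denotes complexification. Throughout, $\delta,p\in(0,1)$, and the positive constants $c,C$ depend at most on $\delta$.

## 2 Convergence bounds

We first recall the standard argument that turns a lower isometry into an error bound (cf. [8, 14, 17]).

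**Proposition 2.1.** *Assume $\mathrm{LRIP}_{\mathcal N-\mathcal N}(\delta)$. For every square-integrable function $u$ and every minimizer $\hat u$ of $\|u-\cdot\|_y$ over $\mathcal N$,*
$$\|u-\hat u\|\le\inf_{a\in\mathcal N}\Big(\|u-a\|+\frac2{\sqrt{1-\delta}}\|u-a\|_y\Big).$$

*Proof.* For $a\in\mathcal N$ we have $\sqrt{1-\delta}\,\|\hat u-a\|\le\|\hat u-a\|_y\le2\|u-a\|_y$. ∎

The bound holds for all $u$ simultaneously, so it covers adversarial perturbations of the data. If $w\le3$, then $\|u-a\|_y\le\sqrt3\|u-a\|_\infty$. For fixed $u$ and $a$ we also have $\mathbb E\|u-a\|_y^2=\|u-a\|^2$.

At a fixed radius, neither the variation function nor the two-sided property can give bounds that are polynomial in the order of a tensor.

**Counterexample 2.2.** Let $Y=\{\pm1\}^M$ carry the uniform measure, let $\mathcal M$ be the set of rank-one tensors, and let $v\equiv1$ and $r\le1$. For $x\in Y$ and $s=r/\sqrt{2M}$ put $a_x(y)=\prod_m(1+sx_my_m)$. Then
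$$\|a_x-v\|^2=(1+s^2)^M-1\le r^2,\qquad a_x(x)=(1+s)^M\ge2^{r\sqrt{M/2}}.$$
Hence $\mathfrak K_{\mathcal N-v}\ge K_*:=r^{-2}\big(2^{r\sqrt{M/2}}-1\big)^2$ everywhere.

Suppose that $\mathrm{RIP}_{\mathcal N-v}(1/2)$ holds. Testing it on a constant function gives $w(y^i)\ge1/2$ for some $i$. Testing it on $a_{y^i}-v$ then gives $n\ge K_*/3$.

Such large values do not harm the lower inequality, because a perturbation can at worst cancel a tangent vector. To use this, let $T\subseteq\mathcal V$ be a $D$-dimensional subspace with $w\mathfrak K_T\le\kappa$, and define
$$\tau(g):=\frac1n\sum_{i=1}^n\min\{w(y^i)|g(y^i)|^2,\ \kappa\}.$$

**Lemma 2.3.** *If $n\ge12\delta^{-2}\kappa\log(4D/p)$, then with probability at least $1-p/2$ the event $\mathrm{RIP}_T(\delta/2)$ holds and*
$$\|t+g\|_y\ge\sqrt{1-\delta/2}\,\|t\|-\sqrt{\tau(g)}\qquad\text{for all }t\in T\cap B(0,1),\ g\in\mathcal V .$$

*Proof.* By the matrix Chernoff inequality, $\mathrm{RIP}_T(\delta/2)$ fails with probability at most $2D\exp(-\delta^2n/(12\kappa))$; see [6, 19]. Since $\sqrt w|t|\le\sqrt\kappa$, we have pointwise
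$$\sqrt w|t|\le\sqrt w|t+g|+\min\{\sqrt w|g|,\sqrt\kappa\}.$$
Now apply the triangle inequality in $\mathbb R^n$. ∎

## 3 Restriction to local model classes

The reach of a closed set is the supremum of all $R$ such that every point at distance less than $R$ from the set has a unique nearest point in it. The following is the hypothesis of [20] with its parameters made explicit.

**Definition 3.1.** The set $\mathcal M\subseteq\mathcal V$ is *locally linearizable* at $v\in\mathcal M$ with parameters $(D,R,r_0)$ if $\mathcal M\cap B(v,r_0)$ is closed and has reach at least $R$, and its intersection with the open ball is a $D$-dimensional embedded $C^1$ submanifold. We allow $r_0=\infty$, and we write $T$ for the tangent space at $v$.

**Theorem 3.2.** *In this situation let $r\le\min\{r_0/3,cR\}$ and $\mathcal N=\mathcal M\cap B(v,r)$. Suppose that $w\mathfrak K_T\le\kappa$ and $w\mathfrak K_{\mathcal V}\le K$. If*
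$$n\ge C\kappa\Big(D\log\Big(2+\frac{\log K}{\log(R/r)}\Big)+\log\frac1p\Big),$$
*then $\mathrm{LRIP}_{\mathcal N-\mathcal N}(\delta)$ holds with probability at least $1-p$.* (Proof in Appendix A.)

The weight function given by $w^{-1}=\frac13(1+\mathfrak K_T/D+\mathfrak K_{\mathcal V}/N)$ satisfies $w\le3$ and allows $\kappa=3D$ and $K=3N$. This gives the first line of the table. The next theorem shows that both the square and the iterated logarithm are necessary.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge20$, $0<r\le c_0R$ and $N\ge\max\{D^4,(R/r)^{256}\}$. Then there are a set $Y$ of at most $N$ points, equipped with the uniform measure, and a closed $C^\infty$ submanifold $\mathcal M\ni0$ of $\mathbb R^Y$ of dimension $D$ and reach at least $R$, such that the following holds. For any points $y^1,\dots,y^n\in Y$ with*
$$n\le\frac{D^2}{320}\log\frac{\log N}{\log(R/r)}$$
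*there is $a\in\mathcal M$ with $0<\|a\|\le r$ and $\max_i|a(y^i)|\le\frac rR\|a\|$.* (Proof in Appendix B.)

**Remark 3.4.** For such $n$ and $\mathcal N=\mathcal M\cap B(0,r)$, the event $\mathrm{LRIP}_{\mathcal N}(1/2)$ forces $\frac1n\sum_iw(y^i)\ge1/(2\eta^2)$. By Markov's inequality its probability is at most $2\eta^2$, for every weight function.

The obstruction is not specific to least squares. Suppose that a deterministic, possibly adaptive, method uses $n$ point values and guarantees $\|u-\hat u\|\le L\inf_{b\in\mathcal N}\|u-b\|_\infty$ for all $u$. On the input $0$ it must return $0$. Take $a$ for the points queried on this input, and let $u$ be $a$ with its values at these points set to zero. The method returns $0$ for $u$ as well. Hence $(1-\eta)\|a\|\le\|u\|\le L\eta\|a\|$, and $L\ge R/r-1$.

## 4 Analytic model classes

The manifold of Theorem 3.3 has independent features on many scales. Analyticity excludes this.

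### 4.1 Holomorphic charts

**Definition 4.1.** Let $T\subseteq\mathcal V$ be a $D$-dimensional subspace. A *holomorphic chart of radius $R$* at $v$ is a map $\phi(z)=v+z+\nu(z)$, where $\nu:\{z\in T_{\mathbb C}:\|z\|<R\}\to\mathcal V_{\mathbb C}$ is holomorphic, is real on real arguments, and satisfies $\|\nu(z)\|\le\|z\|^2/R$.

We identify $T_{\mathbb C}$ with $\mathbb C^D$ through a real orthonormal basis. For $\zeta=(z_1,z_2)\in\mathbb C^{2D}$ with $|\zeta|<R$ put
$$A(\zeta):=\int_0^1\nu'\big((1-\theta)z_1+\theta z_2\big)\,d\theta .$$
Let $a_\zeta(y)$ be the row vector with $(A(\zeta)x)(y)=a_\zeta(y)x$. With $\omega$ uniformly distributed on the unit sphere of $\mathbb C^{2D}$, define the *curvature function*
$$\mathfrak Q(y):=\mathbb E_\omega|a_{R\omega/4}(y)|^2 .$$
Cauchy's estimate on discs of radius $\|z\|$ gives
$$\|\nu'(z)\|\le4\|z\|/R\qquad\text{for }\|z\|\le R/2. \tag{2}$$
Hence $\|A(R\omega/4)\|\le1$ and $\int\mathfrak Q\,d\rho\le D$. The function $\mathfrak Q$ takes the place of $\mathfrak K_{T^\perp}$ in (1), whose integral is $N-D$.

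**Theorem 4.2.** *Let $\phi$ be a holomorphic chart of radius $R$, let $\eta\le1/8$, and put $\mathcal N=\phi(T\cap B(0,r))$ and $\ell=2+D\eta^2$. Suppose that $w\mathfrak K_T\le\kappa$ and, in parts 2 and 3, that $w\mathfrak Q\le\kappa$.*

1. *With $\gamma=e^{128D\eta^2}-1$,*
$$\mathfrak K_T\le\mathfrak K_{\mathcal N-\mathcal N}\le(1-4\eta)^{-2}\big(\sqrt{\mathfrak K_T}+\sqrt{\gamma\,\mathfrak Q}\big)^2 .$$
2. *If $\eta\le c/\sqrt D$ and $n\ge C\kappa\log(2D/p)$, then $\mathrm{RIP}_{\mathcal N-\mathcal N}(\delta)$ holds with probability at least $1-p$.*
3. *If $\eta\le c$ and*
$$n\ge C\kappa\Big(\ell\,\frac{\log(2D)}{\log\ell}+\log\frac1p\Big),$$
*then $\mathrm{LRIP}_{\mathcal N-\mathcal N}(\delta)$ holds with probability at least $1-p$.*
4. *Without any condition on $w\mathfrak Q$, the conclusion of part 3 holds if $\eta\le c$ and $n\ge C\kappa\big(\eta D+\log(2D/p)\big)$.*

(Proof in Appendix C.)

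The choice $w^{-1}\propto D+\mathfrak K_T+\mathfrak Q$ satisfies $w\le3$ and allows $\kappa=3D$. Part 2 is then the second line of the table. Part 3 gives the third line, because $\eta\ge D^{-1/2+\varepsilon}$ implies $\log\ell\ge2\varepsilon\log D$. Part 1 gives the limit theorem of [20] with a rate that does not depend on $N$.

### 4.2 Tensor trains

Let $\mathcal V$ be a tensor product of $M\ge2$ spaces of dimension $d$, identified isometrically with $(\mathbb R^d)^{\otimes M}$. Denote by $a^{\langle m\rangle}\in\mathbb R^{d^m\times d^{M-m}}$ the $m$-th unfolding of $a$, and let
$$\mathcal M=\{a:\operatorname{rank}a^{\langle m\rangle}\le k_m\text{ for }1\le m<M\}.$$
Suppose that $v\in\mathcal M$ attains all these ranks. Let $\sigma>0$ be the minimum over $m$ of the $k_m$-th singular value of $v^{\langle m\rangle}$, and put $k=\max_mk_m$.

**Proposition 4.3.** *There is a holomorphic chart $\phi$ at $v$ with $R=\sigma/\sqrt{2M}$ and $D\le Mdk^2$ such that $\mathcal M\cap B(v,r)\subseteq\phi(T\cap B(0,2r))$ for all $r\le R/4$.* (Proof in Appendix D.)

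Together with Theorem 4.2 and the weight function above, this yields the following result. No incoherence is assumed, either for $v$ or for the other elements of the ball.

**Corollary 4.4.** *Let $\mathcal N=\mathcal M\cap B(v,r)$. Each of the following holds with probability at least $1-p$.*

1. *$\mathrm{RIP}_{\mathcal N-\mathcal N}(\delta)$, if $r\le c\sigma/\sqrt{MD}$ and $n\ge CD\log(2D/p)$.*
2. *$\mathrm{LRIP}_{\mathcal N-\mathcal N}(\delta)$, if $r\le c\sigma/\sqrt M$ and $n\ge CD(D+\log(1/p))$.*

### 4.3 Optimality

The matching lower bounds already occur for rank-one matrices.

**Proposition 4.5.** *Let $Y=[d]^2$, $d\ge2$, carry the uniform measure. Let $v\equiv1$, and let $\mathcal N$ be the set of matrices of rank at most one in $B(v,r)$, where $r\le1$. For every weight function,*
$$\mathbb P\big[\mathrm{LRIP}_{\mathcal N-v}(1/2)\big]\le\min\Big\{\frac{18n}{r^2d^2},\ \frac1{d(1-1/d)^n}\Big\}.$$

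*Proof.* Fix a row $j$ that has sampling probability at most $1/d$. Let $J$ be the set of columns of the sample points in this row, so that $\mathbb E|J|\le n/d$. With $t=r\sqrt d/2$ put
$$a=(\mathbf 1+te_j)\Big(\mathbf 1-\frac t{1+t}\mathbf 1_J\Big)^{\!\top}.$$
In row $j$, the matrix $a-v$ vanishes on $J$ and equals $t$ elsewhere. In the other rows it is supported on $J$ and bounded by $1$ in modulus. If $|J|\le r^2d/2$, it follows that $r^2/8\le\|a-v\|^2\le r^2$.

A sample point contributes to $\|a-v\|_y$ only if some other sample point lies in row $j$ and in the same column. Conditioning on the other points gives $\mathbb E\|a-v\|_y^2\le n/d^2$. The lower isometry forces $|J|>r^2d/2$ or $\|a-v\|_y^2\ge r^2/16$, so Markov's inequality proves the first bound.

The lower isometry also fails if some row contains no sample point. By Jensen's inequality, the number of such rows has mean $m\ge d(1-1/d)^n$. Its variance is at most $m$, because the corresponding indicators are pairwise negatively correlated. Chebyshev's inequality proves the second bound. ∎

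Here $D=2d-1$ and $R=1/2$, so order $D\log D+\eta^2D^2$ samples are necessary. This matches the last two lines of the table.

**Remark 4.6.** The functions in Counterexample 2.2 lie in the chart $\phi(z)=(1+z_0)\prod_m(1+z_my_m)$, with parameters of norm at most $r$. Here $D=M+1$. Expanding the product gives $\|\nu(z)\|\le3|z|^2$ for $|z|\le1$, so $R=1/3$ is admissible. Hence $R/\sqrt D$ is, in order, the largest radius for which $\int\mathfrak K_{\mathcal N-v}\,d\rho=O(D)$ holds in general. Once $\eta\sqrt D/\log D\to\infty$, the two-sided property can require superpolynomially many samples.

## 5 Discussion

The closest earlier results are the limit theorem of [20] and the estimate (1) from [21]. For matrices of fixed rank, $N$ has order $D^2$, and the quantity $D+\eta^2N$ from (1) agrees with $D+\eta^2D^2$. Theorem 4.2 shows that the latter quantity governs every holomorphic chart up to a logarithm, however large $N$ is.

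Small radii also appear in Riemannian completion methods. The radius of convergence in [22] is proportional to $\sqrt{n/N}$ for matrices, and the radius in [5] is at most proportional to $n/N$ for tensor trains. Those papers analyse algorithms, whereas we analyse the minimizers. For analytic families, identifiability and stability from few generic samples are studied in [2, 10]. In our setting the stability constant is prescribed, which is what forces the quadratic term.

Several ingredients are borrowed.

- Proving lower bounds without controlling large values is the idea behind the small-ball method [15] and behind [18].
- The separate covering of long and short secants follows the literature on manifold embeddings [7]. Sharp bounds on the variation of tangent spaces are in [3].
- Replacing a supremum by an average over parameters is modelled on the PAC-Bayesian argument of [18]. We carry it out with reproducing kernels.
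- The gauge conditions in the tensor train chart are those of [12].

Our results are local. They provide neither the initial guess nor an algorithm that finds the minimizer. In the window $\eta=D^{-1/2+o(1)}$, Theorem 4.2 and Proposition 4.5 can still differ by a factor of at most $O(\log D)$. Finally, the lower bounds concern guarantees that hold for all targets at once. They do not restrict randomized methods that are analysed for one fixed target, such as those in [11].

## References

1. B. Adcock, J. M. Cardenas, N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886.
2. G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.
3. J.-D. Boissonnat, A. Lieutier, M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3, 2019.
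4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. S. Budzinskiy, N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. arXiv:2110.03975.
6. A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.
7. A. Eftekhari, M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. arXiv:1306.4748.
8. M. Eigel, R. Schneider, P. Trunschke. Convergence bounds for empirical nonlinear least-squares. arXiv:2001.00639.
9. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
10. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
11. R. Gruhlke, A. Nouy, P. Trunschke. Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113.
12. S. Holtz, T. Rohwedder, R. Schneider. On manifolds of tensors of fixed TT-rank. *Numer. Math.* 120, 2012.
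13. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
14. N. Keriven, R. Gribonval. Instance optimal decoding and the restricted isometry property. arXiv:1802.09905.
15. V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
16. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
17. I. Limonova, Yu. Malykhin, V. Temlyakov. One-sided discretization inequalities and sampling recovery. arXiv:2402.00848.
18. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.
19. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
20. P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.
21. P. Trunschke. Convergence bounds for local least squares approximation. arXiv:2208.10954.
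22. K. Wei, J.-F. Cai, T. F. Chan, S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. *Inverse Probl. Imaging* 14, 2020.
23. K. Zhu. *Spaces of Holomorphic Functions in the Unit Ball*. Springer, 2005.

## A Proof of Theorem 3.2

We use two results of Federer [9, Theorems 4.18 and 4.8(8)].

- **(F1)** A closed set has reach at least $R$ if and only if, for all its points $a$ and $b$, the distance of $b-a$ from the tangent cone at $a$ is at most $\|b-a\|^2/(2R)$.
- **(F2)** The nearest point projection onto such a set is $2$-Lipschitz on the points at distance at most $R/2$ from it.

Assume $\eta\le1/14$. Let $P_a$ be the orthogonal projector onto the tangent space at $a$, let $Q=I-P_v$, and put
$$S=\{(b-a)/\|b-a\|:\ a,b\in\mathcal N,\ a\ne b\}.$$

**Lemma A.1.** *Every $f\in S$ satisfies $\|Qf\|\le7\eta$. For $\varepsilon\le1/2$, the set $S$ contains an $\varepsilon$-net with at most $\varepsilon^{-20D}$ elements.*

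*Proof.* We first show that
$$\|P_a-P_b\|\le6\|a-b\|/R\qquad\text{for }a,b\in\mathcal N. \tag{3}$$
Let $a\in\mathcal M$ lie in the interior of $B(v,r_0)$, let $b\to a$ in $\mathcal M$, and put $h=\|b-a\|$. Near $a$ the manifold is a $C^1$ graph over its tangent space. So for each unit tangent vector $e$ at $a$ there is $x\in\mathcal M$ with $P_a(x-a)=he$ and $\|x-a\|=h(1+o(1))$, uniformly in $e$. Write
$$he=(x-b)-(a-b)-(I-P_a)(x-a).$$
Applying $I-P_b$ and using (F1) for each term gives
$$h\|(I-P_b)e\|\le(4+1+1+o(1))\frac{h^2}{2R}.$$
Projectors of equal rank satisfy $\|P_a-P_b\|=\|(I-P_b)P_a\|$. Hence the pointwise Lipschitz constant of $a\mapsto P_a$ is at most $3/R$.

For $a,b\in\mathcal N$, project the segment $[a,b]$ onto $\mathcal M\cap B(v,r_0)$. By (F2) this gives a $2\|a-b\|$-Lipschitz path from $a$ to $b$ on $[0,1]$, and the path stays in $B(v,2r)$. This proves (3).

For $f=(b-a)/\|b-a\|$, (F1) and (3) give
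$$\|Qf\|\le\|(I-P_a)f\|+\|P_a-P_v\|\le\eta+6\eta .$$
In particular, $P_v$ shrinks distances in $\mathcal N$ by a factor of at most $2$. Put $\theta=\varepsilon/8$. By a volume comparison in $T$, a maximal $\theta^2R$-separated subset of $\mathcal N$ has at most $(2/\theta^2)^D$ points. Let $a'$ and $b'$ be points of this subset that are nearest to $a$ and $b$.

If $\|b-a\|\ge\theta R$, then $f$ is within $4\theta$ of $(b'-a')/\|b'-a'\|$. Otherwise $\|(I-P_{a'})f\|\le\theta/2+6\theta^2\le\theta$. In that case $f$ is within $2\theta$ of a fixed $\theta$-net of the unit ball of the tangent space at $a'$, and such a net needs at most $(3/\theta)^D$ points.

Thus $S$ is covered by at most $2(2/\theta^2)^{2D}\le\varepsilon^{-20D}$ balls of radius $\varepsilon/2$. Choose one point of $S$ from each ball that meets $S$. ∎

**Chaining.** We use scales that decrease doubly exponentially. Put
$$\varepsilon_j=\eta^{2^j},\qquad J=\Big\lceil\log_2\Big(2+\frac{\log K}{\log(1/\eta)}\Big)\Big\rceil .$$
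Note that $K\ge N\ge1$ and $\varepsilon_J\le\eta^2/K$. For $f\in S$ and $1\le j\le J$, let $f_j$ be a nearest point of a fixed $\varepsilon_j$-net from Lemma A.1, and let $f_0=0$. With $h_j=Q(f_j-f_{j-1})$,
$$f=P_vf+\sum_{j=1}^Jh_j+Q(f-f_J),\qquad\|Q(f-f_J)\|_y\le\sqrt K\varepsilon_J\le\eta^2 .$$
Each $h_j$ belongs to a deterministic set $H_j$ of at most $\varepsilon_{j-1}^{-60D}$ functions of norm at most $7\varepsilon_{j-1}$.

For $h\in H_j$ let $X_{j,h}=\min\{4^jwh^2/\kappa,1\}$, and put $\lambda_j=\log(1/\varepsilon_{j-1})\ge2^j$. Since $X_{j,h}$ takes values in $[0,1]$,
$$\mathbb E\,e^{\lambda_jX_{j,h}(y^1)}\le1+e^{\lambda_j}\,\mathbb EX_{j,h}(y^1)\le\exp\big(49\cdot4^j\varepsilon_{j-1}/\kappa\big).$$
Apply Markov's inequality and a union bound, with failure probability $2^{-j-1}p$ at level $j$. With probability at least $1-p/2$ we obtain, for all $j$ and all $h\in H_j$,
$$\sum_iX_{j,h}(y^i)\le49\cdot2^j\varepsilon_{j-1}\frac n\kappa+60D+2^{-j}\log\frac{2^{j+1}}p .$$
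We have $|\sum_jh_j|\le\max_j2^j|h_j|$ pointwise, and $\sum_j2^j\varepsilon_{j-1}\le\sum_j(2\eta)^j\le4\eta$. Therefore
$$\tau\Big(\sum_jh_j\Big)\le\frac\kappa n\sum_{j,i}X_{j,h_j}(y^i)\le196\eta+\frac\kappa n\Big(60DJ+\log\frac8p\Big)=:\tau_0 .$$
By Lemma 2.3, with probability at least $1-p$ every $f\in S$ satisfies
$$\|f\|_y\ge\sqrt{1-\delta/2}\,(1-7\eta)-\sqrt{\tau_0}-\eta^2 .$$
The right-hand side is at least $\sqrt{1-\delta}$ if $c$ is small enough and $C$ is large enough. ∎

## B Proof of Theorem 3.3

By scaling we may assume $R=1$ and $r=\eta$. Put
$$q=\lceil1/\eta\rceil,\quad h=\frac1{2q},\quad s_j=q^{-3\cdot2^j},\quad m_j=s_j^{-4},\quad k=\Big\lfloor\frac D{20}\Big\rfloor,\quad J=\Big\lfloor\log_2\frac{\log N}{24\log q}\Big\rfloor .$$
By the choice of $c_0$, the integer $q$ exceeds any absolute constant needed below. Let $\Theta=\log N/\log(1/\eta)\ge256$. Since $q\le\eta^{-2}$, we have $J\ge\log_2\Theta-7\ge\frac18\log_2\Theta$. As $k\ge D/40$, it suffices to treat $n\le DkJ$.

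Let $Z=[km_J]$ and $Y=[D]\times Z$. Then $|Y|\le D^2\sqrt N\le N$. Call $\{l\}\times Z$ the $l$-th cell, and let $e_l$ be $\sqrt D$ times its indicator function. The $e_l$ form an orthonormal basis of a space $T$. For each $1\le j\le J$, partition $Z$ into $km_j$ equal *blocks of level $j$*.

**Trees of balls.** For each cell $l$ we construct a tree of depth $J$. A node $\alpha$ of level $j$ carries a ball $B(x_\alpha,s_j)\subset T$. The root has level $0$ and centre $he_l$. The root balls are disjoint and do not contain $0$.

A node $\alpha$ of level $j-1$ has one child for every union of $k$ blocks of level $j$. The number of children is
$$\binom{km_j}k\le(em_j)^k\le s_j^{-5k}\le s_j^{-D/4}.$$
We choose their centres $3s_j$-separated in the cube $\{t\in T:\|t-x_\alpha\|_\infty\le s_{j-1}/4\}$.

There is room for this. The cube has volume $(s_{j-1}/(2\sqrt D))^D$, and a ball of radius $3s_j$ has volume at most $(15s_j/\sqrt D)^D$. Since $s_j=s_{j-1}^2$, a maximal separated set has at least $(30s_{j-1})^{-D}\ge s_j^{-D/4}$ points. The balls of the children are disjoint and lie in $B(x_\alpha,s_{j-1}/2)$.

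**The manifold.** Let $\alpha$ be a node of level $j\ge1$ in the $l$-th tree, and let $E_1,\dots,E_j\subseteq Z$ be the unions of blocks along the path to $\alpha$. Put
$$f_\alpha=he_l\cdot\mathbf 1_{\{l\}\times(E_j\setminus(E_1\cup\dots\cup E_{j-1}))},\qquad\text{so that}\quad\|f_\alpha\|\le hm_j^{-1/2}=hs_j^2 .$$
Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Summing over all nodes of level $j(\alpha)\ge1$, define
$$\nu(t)=-\sum_\alpha\chi\big(\|t-x_\alpha\|^2/s_{j(\alpha)}^2\big)f_\alpha,\qquad\phi(t)=t+\nu(t),\qquad\mathcal M=\phi(T).$$
The derivatives of a summand vanish outside the shell $s_j/2<\|t-x_\alpha\|<s_j$, and these shells are pairwise disjoint. Hence $\|\nu'\|$ and $\|\nu''\|$ are at most $C_\chi h\le1/4$, where $C_\chi$ depends only on $\chi$. Moreover, $\nu$ vanishes near $0$.

It follows that $\|\phi(t)-\phi(t')\|\ge\frac34\|t-t'\|$, so $\mathcal M$ is a closed smooth submanifold containing $0$. By Taylor's formula, the distance of $\phi(t')-\phi(t)$ from the tangent space at $\phi(t)$ is at most $\frac18\|t-t'\|^2\le\frac12\|\phi(t')-\phi(t)\|^2$. By (F1), the reach of $\mathcal M$ is at least $1$.

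**The undetected element.** Given $n\le DkJ$ points, some cell $l$ contains at most $kJ$ of them. Split these into $J$ groups of at most $k$ points, and cover the $j$-th group by a union $E_j$ of $k$ blocks of level $j$. The sequence $E_1,\dots,E_J$ determines a leaf of the $l$-th tree. Its centre $x$ satisfies
$$\|x-he_l\|_\infty\le\sum_{j\ge0}s_j/4\le s_0/2 .$$
At $x$, the cut-off functions along the path to this leaf equal $1$, and all others vanish. Thus
$$a:=\phi(x)=x-he_l\cdot\mathbf 1_{\{l\}\times(E_1\cup\dots\cup E_J)} .$$
This function agrees with $x-he_l$ at every sample point, so $|a(y^i)|\le s_0/2$ for all $i$. On the other hand, $\frac34\|x\|\le\|a\|\le\frac54\|x\|$ gives $h/2\le\|a\|\le2h\le\eta$. Therefore $\max_i|a(y^i)|\le2q^{-2}\|a\|\le\eta\|a\|$. ∎

## C Proof of Theorem 4.2

We use the following known inequalities.

- **(H)** Let $F$ be holomorphic near the closed unit ball of $\mathbb C^m$, with values in a finite-dimensional Hilbert space, and let $\omega$ be uniform on the unit sphere. For $|z|<1$,
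$$|F(z)|\le(1-|z|^2)^{-m}\,\mathbb E|F(\omega)| .$$
This is [23, Theorem 4.17], applied to the component of $F$ in the direction $F(z)$. If $F(0)=0$, the Cauchy–Szegő formula and the Cauchy–Schwarz inequality give
$$|F(z)|^2\le\big((1-|z|^2)^{-m}-1\big)\,\mathbb E|F(\omega)|^2 .$$
- **(G)** Let $\xi\in\mathbb C^D$ have density proportional to $e^{-L|\xi|^2}$. The reproducing kernel of the Fock space gives $|F(x)|^2\le e^{L|x|^2}\mathbb E|F(\xi)|^2$ for every holomorphic polynomial $F$.
- **(M)** Let $X_i$ be independent positive semidefinite matrices with $\|X_i\|\le1$. Suppose that $\Sigma=\sum_i\mathbb EX_i$ satisfies $\|\Sigma\|\le\mu$ and $\operatorname{tr}\Sigma\le D\mu$. Then $\mathbb Ee^{\|\sum_iX_i\|}\le De^{2\mu}$. Indeed, $\mathbb E\operatorname{tr}e^{\sum_iX_i}\le\operatorname{tr}e^{(e-1)\Sigma}$ by [19, Lemmas 3.4 and 5.8]. By convexity, $\mathbb Ee^{\|\sum_iX_i\|}-1\le\operatorname{tr}(e^{2\Sigma}-I)\le D(e^{2\mu}-1)$.
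- **(S)** If $f$ is $L$-Lipschitz on the unit sphere of $\mathbb R^m$, $m\ge3$, then $\log\mathbb Ee^{\lambda f}\le\lambda\mathbb Ef+\lambda^2L^2/(2(m-2))$; see [16].
- **(P)** A vector-valued homogeneous polynomial $P$ of degree $j$ satisfies $\|P\|_{L^q}\le q^{j/2}\|P\|_{L^2}$ on the unit sphere, for $q\ge2$. For scalar polynomials of Gaussian variables this is hypercontractivity [13, Chapter 5]. Minkowski's inequality gives the vector-valued case, and polar coordinates transfer it to the sphere.

By scaling we may assume $R=1$. Put $k=n/\kappa$. Every nonzero element of $\mathcal N-\mathcal N$ is a multiple of
$$x+A(\zeta)x,\qquad\text{where } x\in T,\quad\|x\|=1,\quad\zeta\text{ is real},\quad|\zeta|^2\le2\eta^2,\quad\|A(\zeta)\|\le4\eta. \tag{4}$$
By (2), $\|A(\zeta)\|\le4|\zeta|$ for all complex $\zeta$ with $|\zeta|\le1/2$. A second application of Cauchy's estimate shows that $A$ is $8$-Lipschitz on $\{|\zeta|\le1/4\}$.

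**Proof of 1.** The lower bound holds because $(\phi(\theta t)-v)/\theta\to t$ as $\theta\to0$. For $\zeta$ as in (4), the second inequality in (H), on the ball of radius $1/4$, gives
$$|a_\zeta(y)|^2\le\big((1-32\eta^2)^{-2D}-1\big)\mathfrak Q(y)\le\gamma\,\mathfrak Q(y).$$
The upper bound follows, since $\|x+A(\zeta)x\|\ge1-4\eta$.

**Proof of 2.** Let $\Gamma=\mathbb E_\omega A(\omega/4)A(\omega/4)^*$, an operator on $\mathcal V_{\mathbb C}$. It satisfies $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le D$. Applying (H) to $\zeta\mapsto f^*A(\zeta)$ for every $f\in\mathcal V_{\mathbb C}$ gives $A(\zeta)A(\zeta)^*\preceq\gamma\Gamma$ for $\zeta$ as in (4). Hence $A(\zeta)x=\Gamma^{1/2}f$ for some $f$ with $\|f\|^2\le\gamma$.

Define $X_i$ by $\langle f,X_if\rangle=\kappa^{-1}w(y^i)|(\Gamma^{1/2}f)(y^i)|^2$. Then $\|X_i\|=w(y^i)\mathfrak Q(y^i)/\kappa\le1$ and $\sum_i\mathbb EX_i=k\Gamma$. By (M), with probability at least $1-p/2$,
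$$\Big\|\sum_iX_i\Big\|\le2k+\log(2D/p)\le3k .$$
On this event $\|A(\zeta)x\|_y^2\le3\gamma$ for all $x$ and $\zeta$ in (4). Both $\sqrt{3\gamma}$ and $4\eta$ are arbitrarily small when $\eta\le c/\sqrt D$ with $c$ small. The claim now follows from $\mathrm{RIP}_T(\delta/2)$ and the triangle inequality.

Parts 3 and 4 rely on an estimate for a single linear map.

**Lemma C.1.** *Let $g,g_1,\dots,g_n$ be i.i.d. row vectors in $\mathbb C^D$ with $n\,\mathbb Eg^*g\preceq\mu I$, where $\mu>0$. Let $\Lambda\ge1$ and $b=\big(n\,\mathbb E(|g|-\sqrt\Lambda)_+^2\big)^{1/2}$. Then*
$$\log\mathbb E\sup_{|x|\le1}\prod_{i=1}^n(1+|g_ix|^2)^{1/2}\le21\big(\mu+\Lambda\log(2D)+b\big).$$

*Proof.* Write $g=g'+g''$ with $g'=g\min\{1,\sqrt\Lambda/|g|\}$. Both parts inherit the covariance bound, $|g'|^2\le\Lambda$, and $n\mathbb E|g''|^2=b^2$. For $z\ge0$ we have $1+z\le e^{\min\{z,1\}}\max\{z,1\}$. By the Cauchy–Schwarz inequality, the left-hand side of the claim is at most $\frac12\log\mathbb Ee^\Psi+\frac12\log\mathbb E\Pi$, where
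$$\Psi=\sup_{|x|\le1}\sum_i\min\{|g_ix|^2,1\},\qquad\Pi=\sup_{|x|\le1}\prod_i\max\{|g_ix|^2,1\}.$$

*Bound for $\Psi$.* By (M) and Jensen's inequality, $\mathbb E\sup_x\sum_i|g_i'x|^2\le\Lambda\log D+2\mu$. For $g''$ we treat real and imaginary parts separately. Symmetrization and the contraction principle [4, Chapter 11], applied to the $2$-Lipschitz function $u\mapsto\min\{u^2,1\}$, give
$$\mathbb E\sup_x\sum_i\min\{|g_i''x|^2,1\}\le2\Big(\mu+4\,\mathbb E\Big|\sum_i\epsilon_ig_i''\Big|\Big)\le2\mu+8b,$$
where the $\epsilon_i$ are independent random signs. Since $\min\{|gx|^2,1\}\le2|g'x|^2+2\min\{|g''x|^2,1\}$, we obtain $\mathbb E\Psi\le2\Lambda\log D+8\mu+16b$.

A supremum of sums of independent $[0,1]$-valued terms is self-bounding. Hence [4, Theorem 6.12] gives
$$\log\mathbb Ee^\Psi\le(e-1)\mathbb E\Psi\le4\Lambda\log D+16\mu+32b .$$

*Bound for $\Pi$.* Let $L=8\mu+4\Lambda\log(2D)+b$. Applying (G) to the polynomials $\prod_{i\in I}g_ix$, $I\subseteq[n]$, gives
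$$\Pi\le e^L\,\mathbb E_\xi\prod_i\max\{|g_i\xi|^2,1\}.$$
Since $\max\{u^2,1\}\le1+2(u-\frac12)_+^2$ for $u\ge0$, independence yields
$$\mathbb E\Pi\le e^L\,\mathbb E_\xi e^{2F(\xi)^2},\qquad F(\xi):=\big(n\,\mathbb E_g(|g\xi|-\tfrac12)_+^2\big)^{1/2}.$$
Given $g$, the variable $|g'\xi|^2$ is exponentially distributed with mean $|g'|^2/L\le\Lambda/L$. Therefore
$$n\,\mathbb E(|g'\xi|-\tfrac12)_+^2\le n\,\mathbb E(|g'\xi|^2-\tfrac14)_+\le\frac{D\mu}Le^{-L/(4\Lambda)}\le1 .$$
Together with $n\mathbb E|g''\xi|^2=b^2/L$, this gives $\mathbb EF\le m:=1+b/\sqrt L$.

The function $F$ is $\sqrt\mu$-Lipschitz. Gaussian concentration gives $\mathbb P[F>m+u]\le e^{-Lu^2/\mu}\le e^{-8u^2}$. Hence
$$\mathbb Ee^{2F^2}\le e^{4m^2}\,\mathbb Ee^{4(F-m)_+^2}\le2e^{4m^2},$$
and so $\log\mathbb E\Pi\le L+9+8b$. Adding the two bounds proves the lemma. ∎

**Reduction to an average.** Define
$$G(\zeta):=\sup_{|x|\le1}\prod_{i=1}^n\Big(1+\frac{w(y^i)}\kappa|a_\zeta(y^i)x|^2\Big)^{1/2}.$$
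For fixed $x$, the product is the norm of the holomorphic function
$$\zeta\mapsto\bigotimes_{i=1}^n\Big(1,\ \sqrt{w(y^i)/\kappa}\;a_\zeta(y^i)x\Big)\in(\mathbb C^2)^{\otimes n}.$$
Let $2\eta\le s\le1/4$. For $\zeta$ as in (4), inequality (H) on the ball of radius $s$ gives
$$G(\zeta)\le(1-2\eta^2/s^2)^{-2D}\,\mathbb E_\omega G(s\omega)\le e^{8D\eta^2/s^2}\,\mathbb E_\omega G(s\omega).$$
Since $\min\{z,1\}\le\frac32\log(1+z)$, we have $\tau(A(\zeta)x)\le\frac3k\log G(\zeta)$. By Markov's inequality, with probability at least $1-p/2$,
$$\tau(A(\zeta)x)\le\frac3k\Big(\frac{8D\eta^2}{s^2}+\log\mathbb E_\omega\mathbb E_yG(s\omega)+\log\frac2p\Big)\qquad\text{for all }x,\zeta\text{ in (4)}. \tag{5}$$
By Lemma 2.3 and (4), it suffices to make $\eta$ and the right-hand side of (5) smaller than a constant that depends only on $\delta$.

For fixed $\omega$, we apply Lemma C.1 to $g_i=\sqrt{w(y^i)/\kappa}\,a_{s\omega}(y^i)$ with $\mu=16ks^2$. This gives
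$$\log\mathbb E_yG(s\omega)\le21\big(16ks^2+\Lambda\log(2D)+\sqrt k\,\beta(\omega)\big),\qquad\beta(\omega):=\Big\|\big(|a_{s\omega}|-\sqrt{\Lambda\kappa/w}\big)_+\Big\|. \tag{6}$$

**Proof of 3.** Let $\varepsilon\le1/8$ be a constant to be fixed below, and put
$$H=\ell\,\frac{\log(2D)}{\log\ell},\qquad\Lambda=\sqrt\ell,\qquad q=2+\frac{4\log D}{\log\ell},\qquad s=\frac\varepsilon{\sqrt q}.$$
Since $2\le\ell\le3D$ and $\log\ell\le\sqrt\ell$, we have $H\ge1$, $q\ell\le8H$ and $\Lambda\log(2D)\le H$. Moreover, $D\le\ell/\eta^2$ implies $q\le6+8\log_2(1/\eta)$. Hence $2\eta\le s$ once $\eta$ is small in terms of $\varepsilon$.

For fixed $y$, expand $a_{\omega/4}(y)=\sum_{j\ge1}P_j(\omega)$ into homogeneous polynomials. These are orthogonal on the sphere, so $\|P_j\|_{L^2}^2\le\mathfrak Q(y)$. By (P),
$$\big(\mathbb E_\omega|a_{s\omega}(y)|^q\big)^{1/q}\le\sum_{j\ge1}(4s\sqrt q)^j\sqrt{\mathfrak Q(y)}\le\sqrt{\mathfrak Q(y)} .$$
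Now use $(u-\theta)_+^2\le u^q\theta^{2-q}$ with $\theta^2=\Lambda\kappa/w\ge\Lambda\mathfrak Q$. Since $\Lambda^{q/2-1}=D$,
$$\mathbb E\beta^2\le\Lambda^{1-q/2}\int\mathfrak Q\,d\rho\le1 .$$
In addition,
$$|\beta(\omega)-\beta(\omega')|\le\|A(s\omega)-A(s\omega')\|_{\mathrm{Fro}}\le8s\sqrt D\,|\omega-\omega'| .$$
Thus (S), with $m=4D$, gives $\log\mathbb Ee^{\lambda\beta}\le\lambda+16\lambda^2s^2$ for $\lambda\ge0$. Take $\lambda=21\sqrt k$ and insert (6) into (5). The right-hand side of (5) is then at most an absolute constant times
$$\varepsilon^2+\frac H{\varepsilon^2k}+\frac1{\sqrt k}+\frac{\log(2/p)}k .$$
We choose first $\varepsilon$, and then $c$ and $C$, in terms of $\delta$. This proves part 3.

**Proof of 4.** Take $\Lambda=1$ and $s=\sqrt\eta$, and use only $\beta\le\|A(s\omega)\|_{\mathrm{Fro}}\le4\sqrt{\eta D}$. By (6), the right-hand side of (5) is at most an absolute constant times
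$$\eta+\frac{\eta D}k+\sqrt{\frac{\eta D}k}+\frac{\log(2D/p)}k ,$$
which is small under the stated conditions. ∎

## D Proof of Proposition 4.3

Put $k_0=k_M=1$. Take a left-orthogonal tensor train representation of $v$, with cores $U_m\in\mathbb R^{k_{m-1}d\times k_m}$ and $U_m^\top U_m=I$ for $m<M$. Define $V_0=1$ and $V_m=(V_{m-1}\otimes I_d)U_m$, so that $V_M=v$. For $1\le m<M$ the matrix $V_m$ has orthonormal columns, and $v^{\langle m\rangle}=V_mW_m$, where all $k_m$ singular values of $W_m$ are at least $\sigma$. Put $W_M=1$, and let $W_0$ be $v$ as a row vector. We identify tensors with their unfoldings.

**The chart.** Call a tuple of complex matrices $X_m\in\mathbb C^{k_{m-1}d\times k_m}$ *admissible* if $U_m^\top X_m=0$ for all $m<M$. For such a tuple put $L_0=1$ and $L_m=(L_{m-1}\otimes I_d)(U_m+X_m)$. Telescoping the tensors $L_mW_m$ gives $L_M=v+t+\nu$, where
$$t=\sum_{m=1}^M(V_{m-1}\otimes I_d)X_mW_m,\qquad\nu=\sum_{m=1}^M\big((L_{m-1}-V_{m-1})\otimes I_d\big)X_mW_m .$$

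The summands of $t$ are orthogonal. Indeed, in the $m$-th unfolding the columns of the $m$-th summand are orthogonal to the range of $V_m$, while those of all later summands lie in that range. Thus
$$\|t\|^2=\sum_m\|X_mW_m\|_{\mathrm{Fro}}^2\ge\sigma^2\sum_{m<M}\|X_m\|^2+\|X_M\|^2 .$$
So $X\mapsto t$ is a linear bijection onto the complexification of a real space $T$ of dimension $D\le Mdk^2$, and $\nu$ is a polynomial in $t$ with real coefficients. By the Cauchy–Schwarz inequality,
$$\|\nu\|\le\sqrt M\,\|t\|\max_{m<M}\|L_m-V_m\|. \tag{7}$$

For $m<M$, induction gives $V_m^\top L_m=I$, and hence $(L_m-V_m)^*(L_m-V_m)=L_m^*L_m-I$. Also $(U_m+X_m)^*(U_m+X_m)=I+X_m^*X_m$. For $\|t\|\le\sigma$ we therefore have
$$\|L_m-V_m\|^2\le\prod_{j\le m}(1+\|X_j\|^2)-1\le e^{\|t\|^2/\sigma^2}-1\le2\|t\|^2/\sigma^2 .$$
With (7) this gives $\|\nu\|\le\sqrt{2M}\,\|t\|^2/\sigma$. Hence $\phi(t)=L_M$ is a holomorphic chart of radius $R=\sigma/\sqrt{2M}$.

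**The chart covers the ball.** Let $a\in\mathcal M$ with $\|a-v\|\le r\le R/4$, and let $1\le m<M$. The matrix $B_m=V_m^\top a^{\langle m\rangle}$ has $k_m$ singular values of size at least $\sigma-r$. Since $a^{\langle m\rangle}$ has rank at most $k_m$, its column space has a unique basis $L_m$ with $V_m^\top L_m=I$, and $a^{\langle m\rangle}=L_mB_m$. From
$$(L_m-V_m)B_m=(I-V_mV_m^\top)(a-v)^{\langle m\rangle}$$
we obtain $\|L_m-V_m\|\le r/(\sigma-r)\le1/(2\sqrt M)$.

Put $L_0=1$ and $L_M=a$. The column spaces of successive unfoldings are nested, so $L_m=(L_{m-1}\otimes I_d)Z_m$ for some real matrix $Z_m$. For $m<M$ we have $I=V_m^\top L_m=U_m^\top Z_m$. Hence the tuple $X_m=Z_m-U_m$ is admissible, and $a=v+t+\nu(t)$ for the corresponding $t\in T$. By (7), $\|\nu(t)\|\le\|t\|/2$, and so $\|t\|\le2\|a-v\|\le2r$. ∎
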